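# Horizon-Optimal Replicable Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning algorithm is $\rho$-replicable if two runs with the same internal randomness and independent data return the same policy with probability at least $1-\rho$. For tabular MDPs with $S$ states, $A$ actions and horizon $H$, Hopkins, Liu, Ye and Yoshida (2025) showed that $\tilde O(S^2AH^{10}/(\rho^2\varepsilon^2))$ episodes suffice to learn an $\varepsilon$-optimal policy replicably, and that $\tilde\Omega(S^2H^3/(\rho^2\varepsilon^2))$ are necessary. We improve both bounds. For every $\varepsilon\le1$ we give an algorithm that uses

$$\tilde O\left(\frac{SAH^3}{\varepsilon^2}+\frac{S^2H^4}{\rho^2\varepsilon^2}+\frac{S^2AH^4}{\rho^2\varepsilon}\right)$$

episodes, and we prove that the first two terms are necessary. Whenever $\varepsilon\le1/A$, this determines the minimax sample complexity in all five parameters up to logarithmic factors.

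## 1 Introduction

Two researchers who train the same agent in the same environment will usually obtain different policies. Impagliazzo, Lei, Pitassi and Sorrell [ILPS22] proposed *replicability* as a guarantee against this: once the random seed is fixed, fresh data should rarely change the output. In reinforcement learning (RL) this is a demanding requirement. The agent must agree with its other run on a decision for every state and step, and the value of each decision depends on all the later ones.

Replicable RL was first studied in [EHKS23, KVYZ23]. Hopkins, Liu, Ye and Yoshida [HLYY25] showed that its cost is quadratic in the number of states, even when the agent has to explore. Their upper and lower bounds differ by a factor $AH^7$, and they ask for the correct dependence on both $A$ and $H$. By contrast, the cost without replicability is known to be $\tilde\Theta(SAH^3/\varepsilon^2)$ episodes [DMKV21, ZCLD24].

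> *What is the minimax sample complexity of replicable RL when the horizon and the action set are large?*

We answer this question for $\varepsilon\le1/A$. Replicability adds $\tilde\Theta(S^2H^4/(\rho^2\varepsilon^2))$ episodes to the ordinary cost, regardless of the number of actions.

### 1.1 Background

We use the model of [HLYY25]. An MDP $\mathcal M$ has $S$ states, $A$ actions and $H$ steps. Its transition and reward distributions are unknown and may depend on the step, and rewards lie in $[0,1]$. Each episode starts at a fixed state; a random start can be simulated with one extra step. A *policy* assigns an action to each state and step. It is *$\varepsilon$-optimal* if its expected total reward is within $\varepsilon$ of the maximum.

**Definition 1.1 (Replicable PAC Policy Estimation).** An algorithm is a *$\rho$-replicable $(\varepsilon,\delta)$-PAC policy estimator* if the following hold on every MDP.

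1. It outputs an $\varepsilon$-optimal policy with probability at least $1-\delta$.
2. Two runs that share a random string and interact with independent copies of the MDP output the same policy with probability at least $1-\rho$.

We count episodes throughout. Multiplying by $H$ gives the number of samples.

### 1.2 Our Results

**Theorem 1.2 (Upper Bound).** For all $S,A,H$, all $\varepsilon\in(0,1]$ and all $\rho,\delta\in(0,1)$, there is a $\rho$-replicable $(\varepsilon,\delta)$-PAC policy estimator that uses at most

$$\left(\frac{SAH^3}{\varepsilon^2}+\frac{S^2H^4}{\rho^2\varepsilon^2}+\frac{S^2AH^4}{\rho^2\varepsilon}\right)\mathrm{polylog}\left(\frac{2SAH}{\varepsilon\rho\delta}\right)$$

episodes.

Up to logarithms, this improves the main theorem of [HLYY25] by a factor of at least $H^6$ throughout the range. The improvement is $AH^6$ when the middle term dominates.

**Theorem 1.3 (Lower Bound).** There is an absolute constant $c>0$ with the following property. Let $S\ge4$, $A\ge2$, $H\ge3$, $SH\ge1/c$, $\varepsilon\le cH$ and $\rho\le c$. Every $\rho$-replicable $(\varepsilon,0.1)$-PAC policy estimator needs

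$$\Omega\left(\frac{SAH^3}{\varepsilon^2}+\frac{S^2H^4}{\rho^2\varepsilon^2}\right)$$

episodes.

The first term is the known bound without replicability [DMKV21]. The second improves the episodic lower bound of [HLYY25] by a factor $H$ and removes its logarithms.

**Corollary 1.4 (Minimax Rate).** In the range of Theorem 1.3, if $\varepsilon\le1/A$ or $\varepsilon\le\rho^2/(SH)$, then the minimax number of episodes is

$$\tilde\Theta\left(\frac{SAH^3}{\varepsilon^2}+\frac{S^2H^4}{\rho^2\varepsilon^2}\right).$$

For bounded $A$, this holds for all $\varepsilon\le1$ in that range.

**Remark 1.5.** Our lower bound does not match the third term of Theorem 1.2. Also, like the main algorithm of [HLYY25], ours applies correlated sampling to exponentially large domains. We make no claim of computational efficiency.

### 1.3 Our Techniques

The algorithm of [HLYY25] makes each step of backward induction replicable in turn. We instead define one target for the whole horizon: the maximizer $d$ of a regularized program over occupancy measures. It depends only on the MDP and the shared randomness. Each run estimates $d$ and then rounds its estimate to a policy.

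**Where $H^4$ comes from.** Rescale returns to $[0,1]$, so that the desired accuracy is $\alpha\approx\varepsilon/H$. Give each of the $N=SH$ state-step pairs a loss budget $\lambda=\alpha/N$. If such a pair is visited with probability $d(x)$, it can afford to randomize among actions whose values differ by $\lambda/d(x)$. We call this tolerance its *temperature*. A logarithmic barrier in the program produces these temperatures automatically.

After $n$ episodes, the local estimation noise has variance about $\sigma_x^2/(nd(x))$, where $\sum_xd(x)\sigma_x^2\le1$ by the law of total variance. The squared ratios of noise to temperature therefore sum to at most $1/(n\lambda^2)$. This suggests that $n\approx(\lambda\rho)^{-2}=S^2H^4/(\rho^2\varepsilon^2)$ suffices. The calculation ignores how errors propagate between steps, and Section 4 controls that propagation.

**Sparsity.** A regularized solution may spread over all $NA$ actions, and estimating all of them precisely would cost a factor $A$. We perturb the program with shared exponential noise and show that its solution then uses only $\tilde O(N)$ actions in total.

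**Finding the support.** The support of $d$ is unknown. Starting from coarse data on all actions, we repeatedly solve the empirical program and play the resulting policy. Each round reduces the weight of the insufficiently sampled part of $d$ by a constant factor.

**Exploration.** The perturbation of an action must exceed the error of its coarse estimate, so its scale must reflect how hard the action is to sample. We define this scale as a geometric mean over runs of a non-replicable explorer. The scale is then a property of the MDP, and can be estimated without being rounded.

### 1.4 Lower Bounds

Our hard MDP contains $k=\Theta(SH)$ independent decisions. Each episode meets one of them and then earns either $0$ or $\Theta(H)$. Under a Gaussian prior on the biases, an accurate algorithm must spread its output over $e^{\Omega(k)}$ policies. Borell's noise stability theorem shows that any such algorithm is sensitive to resampling its data.

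### 1.5 Further Related Work

**Replicability in RL.** The closest work is [HLYY25]. From it we take the idea of averaging a zero-reward explorer over many runs and rounding the average to a set of ignorable states. We also follow it, and [GKM21], in rounding by correlated sampling. Subsequent papers treat linear function approximation [E+25], list replicability [ZCP+25], and the replication of entire action sequences in bandits [DB26]. To our knowledge, none improves the tabular bounds above.

**Replicability in statistics.** The link between replicability and isoperimetry, on which our lower bound draws, is due to [HIK+24]. Banihashem et al. [BBE+26] show that non-adaptive composition has nearly linear cost, while adaptive composition can have quadratic cost. This is a reason to avoid composing $H$ replicable steps.

**Regularization and exploration.** Entropy regularizers on occupancy measures appear in [ZN13], and logarithmic barriers in [JL20, LLWZ20]. Related programs drive reward-agnostic exploration [LYCF23, RC26]. Our sparsity proof uses the memorylessness of exponential perturbations, as in [KV05], and the total variance bound follows [AMK13]. Our explorer is Q-learning [JABJ18] with zero rewards [ZMS20] and the stage-based updates of [ZZJ20].

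### 1.6 Open Questions

Can the third term of Theorem 1.2 be removed while keeping the optimal powers of $H$? It pays for $\tilde O(SH/\rho^2)$ runs of an explorer that tries every action. It would also be interesting to match Theorem 1.3 when $1<\varepsilon\le cH$.

## 2 Preliminaries

**Markov decision processes.** In Sections 2–6 we divide rewards by $H$. Returns then lie in $[0,1]$, and we seek a policy whose value is within $\varepsilon/H$ of the optimal value $\mathrm{OPT}$.

A *node* is a state together with a step. There are $N=SH$ nodes, and $x_1$ is the initial one. A *pair* $z=(x,a)$ is a node together with an action. When $z$ and $x$ occur in the same expression, $x$ is the node of $z$.

Playing $z$ gives a reward $r$ and a next node $y$. We write $r_z=\mathbb E r$ and $P_zf=\mathbb Ef(y)$, and $\mathrm{Var}_z$ for variance over this outcome. Functions of $y$ vanish when the episode has ended.

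For a set of nodes $\mathcal L\ni x_1$, let $\mathcal M_{\mathcal L}$ be the MDP whose episodes end upon reaching a node outside $\mathcal L$. The *occupancy measure* of a possibly randomized policy records the probability $d_z$ of playing each pair. The occupancy measures of $\mathcal M_{\mathcal L}$ form the polytope $\mathcal D$ of vectors $d\ge0$ that satisfy

$$\sum_zd_z\big(f(x)-P_zf\big)=f(x_1)\qquad\text{for all }f:\mathcal L\to\mathbb R. \tag{1}$$

We write $d(x)=\sum_ad_{x,a}$. The policy that plays $a$ at $x$ with probability $d_{x,a}/d(x)$ has occupancy measure $d$.

**Parameters.** Let $\ell=\lceil C_0\log(2SAH/(\varepsilon\rho\delta))\rceil$ for a large absolute constant $C_0$, and set

$$\alpha=\frac{\varepsilon}{H\ell^3},\quad\lambda=\frac\alpha N,\quad g=\frac{\lambda\rho^2}{\ell^4},\quad B=4H\ell^2,\quad\theta=\frac1{H\ell^6},\quad\gamma=\frac1{e^\ell-1},$$

$$R=\left\lceil\ell^{20}\Big(\frac N{\rho^2}+\frac1{H\alpha}\Big)\right\rceil,\qquad n=\left\lceil\frac{\ell^{20}N^2}{\rho^2\alpha^2}\right\rceil .$$

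We will use the consequences

$$\frac\alpha R\le\frac g{\ell^{16}},\quad\frac{NH}n\le\frac N{\alpha n}\le\frac g{\ell^{16}},\quad R\ge\ell^{20}N,\quad\alpha RH\ge\ell^{20},\quad\theta B=\frac4{\ell^4}. \tag{2}$$

The symbol $\lesssim$ hides absolute constants independent of $C_0$, so we may assume that $\ell$ is much larger than they are. "Polynomial" means bounded by a fixed polynomial in $S,A,H,1/\varepsilon,1/\rho,1/\delta,\ell$. For large $C_0$, every polynomial quantity below is at most $e^{\ell/10}$. In particular, every polynomial multiple of $\gamma$ that occurs is at most $g$.

An event holds *with high probability* (w.h.p.) if it fails with probability at most $2^{-\ell}$ times a polynomial. Polynomially many such events hold together except with probability $e^{-\ell/2}\le\min(\rho,\delta)/10$.

**Concentration.** Besides the Hoeffding and Chernoff bounds, we use two standard inequalities.

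**Lemma 2.1 (Bernstein; Freedman [Fre75]).**

1. The average of $m$ i.i.d. variables with variance $v$, lying in an interval of length $b$, is w.h.p. within $\sqrt{2v\ell/m}+b\ell/m$ of its mean.
2. Let $X_i$ be martingale differences with $|X_i|\le b$ and conditional variances $v_i$. For $0<\eta\le1/b$ and $u>0$,
$$\Pr\Big[\exists m:\ \sum_{i\le m}X_i>\eta\sum_{i\le m}v_i+u/\eta\Big]\le e^{-u}.$$

**Distances.** Let $d_{\mathrm H}^2(\mu,\nu)=\sum_i(\sqrt{\mu_i}-\sqrt{\nu_i})^2$. This is subadditive over products, does not increase when outcomes are merged, and satisfies $d_{\mathrm{TV}}\le d_{\mathrm H}$.

**Lemma 2.2 (Correlated Sampling [Hol07]).** On any finite domain there is a procedure that, given a distribution $\mu$ and a random string, outputs a sample from $\mu$. With the same string, its outputs on $\mu$ and $\nu$ differ with probability at most $2d_{\mathrm{TV}}(\mu,\nu)$.

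## 3 Sparse Regularized Planning

We begin by defining the target of estimation. It depends on the following object, which Section 5 will supply.

**Definition 3.1 (Exploration Profile).** A set of nodes $\mathcal L\ni x_1$, with a weight $\beta_z\in(0,1/2]$ for each pair at a node of $\mathcal L$, is a *profile* if:

1. The optimal value of $\mathcal M_{\mathcal L}$ is at least $\mathrm{OPT}-21\ell\alpha$.
2. Under every policy in $\mathcal M_{\mathcal L}$, the expected sum of the weights of the pairs played is at most $\alpha$ from $x_1$, and at most $1$ from any node.

In Sections 3 and 4 we fix a profile and work in $\mathcal M_{\mathcal L}$. Let $V^\circ$ be its optimal value function, and let $\sigma_z^2=\mathrm{Var}_z(r+V^\circ(y))$.

Under any policy and from any node, the expected sum of $\sigma_z^2$ is at most $1$. To see this, let $M_h$ be the reward collected before step $h$ plus $V^\circ(x_h)$. This is a supermartingale in $[0,1]$. Hence, given the past and $z_h$, the mean of $(1-M_{h+1})^2$ is at least $(1-M_h)^2+\sigma_{z_h}^2$, and the claim follows by telescoping.

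Define the *base temperatures* $t_z=\beta_z+\alpha(\sigma_z^2+1/H)$. They satisfy

$$\alpha/H\le t_z\le1,\qquad\sum_zt_zp_z\le3\alpha\quad\text{for all }p\in\mathcal D. \tag{3}$$

Using shared randomness, draw independent exponential variables $\omega_z$ of mean $1$. W.h.p. they are all at most $\ell-2$, and we work on this event. Define $\psi_z$ on $[0,1]$ by

$$\psi_z(0)=0,\qquad\psi_z'(u)=\ell(2+\omega_z)-\log(1+u/\gamma).$$

Then $1\le\ell(1+\omega_z)\le\psi_z'\le\ell(2+\omega_z)\le\ell^2$ and $\psi_z''(u)=-1/(u+\gamma)$. From now on, $d$ denotes the unique maximizer over $\mathcal D$ of the strictly concave function

$$F(p)=\sum_z\big(r_zp_z+t_z\psi_z(p_z)\big)+\lambda\sum_x\log\Big(\lambda+\sum_a\psi_{x,a}(p_{x,a})\Big). \tag{4}$$

Set

$$b(x)=\frac{\lambda}{\lambda+\sum_a\psi_{x,a}(d_{x,a})}\le1,\qquad\tau_z=t_z+b(x)\le2.$$

The gradient of $F$ at $d$ has entries $r_z+\tau_z\psi_z'(d_z)$. Let $V$ be the optimal value function with these entries as rewards, and put $\Delta_z=V(x)-r_z-P_zV$.

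**Lemma 3.2 (Optimality Conditions).** We have $V^\circ\le V\le B$, and

$$\Delta_z=\tau_z\psi_z'(d_z)+s_z,\qquad\text{where }s_z\ge0\text{ and }s_zd_z=0. \tag{5}$$

Moreover,

$$\frac{\lambda}{\ell^2(\lambda+d(x))}\le b(x)\le\frac\lambda{\lambda+d(x)},\qquad\sum_z\tau_zd_z\le4\alpha, \tag{6}$$

and $\sum_zr_zd_z\ge V^\circ(x_1)-4\ell^2\alpha$.

*Proof.* The gradient exceeds $r_z$ by an amount in $[0,2\ell^2]$, which gives the bounds on $V$. The Bellman equation gives $s_z\ge0$. Since $d$ maximizes $\langle\nabla F(d),\cdot\rangle$ over $\mathcal D$, identity (1) gives $\sum_zs_zd_z=V(x_1)-\langle\nabla F(d),d\rangle=0$.

The bounds on $b$ follow from $u\le\psi_z(u)\le\ell^2u$. Together with (3), they give $\sum_z\tau_zd_z\le3\alpha+N\lambda=4\alpha$. Finally, $\sum_zr_zd_z=V(x_1)-\sum_zd_z\tau_z\psi'_z(d_z)\ge V^\circ(x_1)-4\ell^2\alpha$. ∎

**Lemma 3.3 (Sparsity).** W.h.p., the support $W$ of $d$ has size at most $N\ell^2$.

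*Proof.* Let $v_z=\Delta_z/(\ell\tau_z)-2$. By (5), $\omega_z\le v_z+1$ for every $z$, and $\omega_z\ge v_z$ for $z\in W$.

The vector $v$ depends on $\omega$ only through $(V,b)\in[0,B]^{\mathcal L}\times[0,1]^{\mathcal L}$. Since $\tau_z\ge\alpha/H$, this dependence has a polynomial Lipschitz constant. Thus there is a fixed family of at most $e^{N\ell}$ vectors, one of which, say $v'$, satisfies $\|v-v'\|_\infty\le1$. If $|W|>N\ell^2$, then

- $\omega_z\le v'_z+2$ for every pair, and
- $\omega_z\ge v'_z-1$ for more than $N\ell^2$ pairs.

Fix $v'$ and condition on the set $\{z:\omega_z\ge v'_z-1\}$. By memorylessness, each member independently violates the first condition with probability at least $e^{-3}$. A union bound over the family gives failure probability at most $e^{N\ell}(1-e^{-3})^{N\ell^2}\le e^{-\ell}$. ∎

### 3.1 Rounding to a Policy

For a vector $p\ge0$, let $\nu(p)$ be the following distribution on policies. Independently at each $x\in\mathcal L$, choose action $a$ with probability $p_{x,a}/(\lambda+p(x))$. With the remaining probability, and at all nodes outside $\mathcal L$, choose a fixed default action.

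**Lemma 3.4 (Rounding).** A policy drawn from $\nu(d)$ has value at least $\mathrm{OPT}-20\ell^2\alpha$ in $\mathcal M$ with probability at least $3/4$. If $\sum_z\tau_z(\sqrt{p_z}-\sqrt{d_z})^2\le g$, then $d_{\mathrm H}(\nu(p),\nu(d))\le2\rho/\ell$.

*Proof.* An episode visits each node at most once. The mean value of the drawn policy is therefore the value of the randomized policy with the same marginals. Couple that policy with the policy of $d$ until the default option is first used in $\mathcal L$. This happens with probability at most $\sum_xd(x)\lambda/(\lambda+d(x))\le\alpha$. The expected suboptimality is thus at most $(21\ell+4\ell^2+1)\alpha\le5\ell^2\alpha$, and Markov's inequality gives the first claim.

For the second, treat the default option as a separate outcome. The square roots of the probabilities at $x$ form the normalization of the vector $(\sqrt\lambda,(\sqrt{d_{x,a}})_a)$. Using $\big\|u/\|u\|-u'/\|u'\|\big\|\le2\|u-u'\|/\|u\|$ and (6), we get

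$$d_{\mathrm H}^2(\nu(p),\nu(d))\le\sum_z\frac{4(\sqrt{p_z}-\sqrt{d_z})^2}{\lambda+d(x)}\le\frac{4\ell^2g}\lambda=\frac{4\rho^2}{\ell^2}.\qquad∎$$

## 4 Reinforcement Learning from Regularized Planning

We now estimate $d$, assuming that exploration has provided coarse data.

View each pair as holding an infinite list of i.i.d. outcomes, with each visit revealing the next entry. The lists are independent of one another, of the profile, and of $\omega$. A *dataset* consists of a prefix of each list, of polynomial length $n_z$. Our concentration bounds hold for all such lengths simultaneously, so the lengths may be chosen adaptively.

A dataset defines an empirical version of $\mathcal M_{\mathcal L}$, with rewards $\hat r_z$ and transitions $\hat P_z$. We write

$$\xi_z(f)=\hat P_zf-P_zf,\qquad\xi_z(r+f)=\hat r_z-r_z+\xi_z(f).$$

**Definition 4.1 (Nice Input).** A dataset and estimates $\hat\beta_z$ are *nice* if, for every pair,

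$$n_z\ge RH/\beta_z\qquad\text{and}\qquad|\hat\beta_z-\beta_z|\le2\beta_z/\sqrt R.$$

> **Algorithm 1: Refine**
>
> 1. Compute the optimal value function $\hat V^\circ$ of the empirical MDP. Let $\hat\sigma_z^2$ be the empirical variance of $r+\hat V^\circ(y)$ at $z$, and set $\hat t_z=\hat\beta_z+\alpha(\hat\sigma_z^2+1/H)$.
> 2. Repeat $\ell$ times:
>    - Let $\hat d$ maximize (4), with $\hat r,\hat t$ in place of $r,t$, over the occupancy measures of the current empirical MDP.
>    - Play the policy $\hat\pi(a\mid x)=\hat d_{x,a}/\hat d(x)$ for $24n$ episodes and add the outcomes to the dataset. Use the default action where $\hat\pi$ is undefined.
> 3. Compute $\hat d$ once more and return it.

**Theorem 4.2 (Estimating the Target).** W.h.p., if its input is nice, Refine returns $\hat d$ with

$$\sum_z\tau_z\Big(\sqrt{\hat d_z}-\sqrt{d_z}\Big)^2\le g.$$

The lemmas of this section hold w.h.p. on the event that the input is nice.

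### 4.1 Estimating the Temperatures

**Lemma 4.3.** For every pair, $|\hat t_z-t_z|\le\ell\, t_z/\sqrt R$.

*Proof.* Put $\eta=2\sqrt{\ell/(RH)}$. Bernstein's inequality and $1/n_z\le\beta_z/(RH)$ give $|\xi_z(r+V^\circ)|\le\eta(\sigma_z^2+\beta_z)$. Backward induction then gives $|\hat V^\circ-V^\circ|\le\eta\hat J$, where $\hat J$ is the empirical optimal value function for the rewards $\sigma_z^2+\beta_z$.

Let $J$ be the true optimal value function for the rewards $\sigma_z^2+2\beta_z$, so that $0\le J\le3$. Hoeffding's inequality gives $\xi_z(J)\le3\sqrt{\ell/n_z}\le\beta_z+1/H$. By backward induction, $\hat J\le J+(H-h+1)/H$ at step $h$. Hence $\|\hat V^\circ-V^\circ\|_\infty\le4\eta$.

Let $\tilde\sigma_z^2$ be the empirical variance of $X=r+V^\circ(y)$. The last bound implies $|\hat\sigma_z-\tilde\sigma_z|\le4\eta$. Apply Bernstein's inequality to $X$ and to $(X-\mathbb EX)^2$, whose variance is at most $\sigma_z^2$. This gives $|\tilde\sigma_z^2-\sigma_z^2|\lesssim\sigma_z\eta+\eta^2$, so $|\tilde\sigma_z-\sigma_z|\lesssim\eta$. Therefore

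$$|\hat\sigma_z^2-\sigma_z^2|\lesssim\sigma_z\eta+\eta^2\lesssim\sqrt{\ell/R}\,(\sigma_z^2+1/H).$$

Adding the error of $\hat\beta_z$ proves the lemma. ∎

### 4.2 Bounding the Sampling Errors

Fix one computation of $\hat d$. Let $\hat b,\hat\tau,\hat V,\hat\Delta,\hat s$ be the quantities of Section 3 for the empirical program. They satisfy the empirical versions of (1) and (5). Since $0<\hat\tau_z\le3$, we have $0\le\hat V\le B$. Define

$$q_z=d_z+\hat d_z+\gamma,\qquad\chi_z=\frac{(\hat d_z-d_z)^2}{q_z},\qquad c_z=\min\{d_z,\,n_z/n\}.$$

We track the *discrepancy* $\Gamma$ between the two solutions and the *uncovered weight* $\Upsilon$ of the target:

$$\Gamma=\sum_z\big(\tau_z\chi_z+s_z\hat d_z+\hat s_zd_z\big)+\lambda\sum_x\frac{(\hat b(x)-b(x))^2}{\hat b(x)b(x)},\qquad\Upsilon=\sum_z\tau_z(d_z-c_z).$$

Let $\mathcal E=\Gamma+\Upsilon+g$. We will bound each error by a small multiple of $\mathcal E$.

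Since $|\hat d_z-d_z|=\sqrt{q_z\chi_z}\le q_z/4+\chi_z$, we have

$$q_z\le3\min\{d_z,\hat d_z\}+2\chi_z+2\gamma. \tag{7}$$

Setting $o_z=3(d_z-c_z)+2\chi_z+2\gamma$, we obtain

$$q_z\le3c_z+o_z,\qquad\sum_z\tau_zo_z\le3\mathcal E,\qquad\sum_z\tau_zq_z\lesssim\alpha+\mathcal E. \tag{8}$$

The part $c$ is supported on $W$ and is well sampled. The part $o$ will be handled by the coarse data.

For $f:\mathcal L\to[-B,B]$, let $D_z(f)=\max\{0,\ |\xi_z(f)|-\theta\,\mathrm{Var}_zf\}$.

**Lemma 4.4 (Uniform Deviation).** Simultaneously for all such $f$, we have $\sum_zq_zD_z(f)\le\mathcal E/\ell^4$.

*Proof.* Let $Z$ be either $W$ or a singleton. It does not depend on the lists. Fix $f$, and let $Y_z$ be the supremum of $\theta n_zD_z(f)$ over all prefix lengths $n_z$. The $Y_z$ are independent, and Lemma 2.1 gives $\Pr[Y_z>u]\le2e^{-u}$. Hence $\mathbb Ee^{Y_z/2}\le3$, and

$$\Pr\Big[\sum_{z\in Z}Y_z>4N\ell+3|Z|\Big]\le e^{-2N\ell}.$$

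Take a union bound over a grid of at most $e^{N\ell}$ functions, fine enough that rounding $f$ changes each $\theta n_zD_z(f)$ by at most $1$. By Lemma 3.3, w.h.p., for all $f$, all datasets and all our choices of $Z$,

$$\sum_{z\in Z}n_zD_z(f)\le\frac{4N\ell+4|Z|}\theta\le NH\ell^9.$$

By (2), the case $Z=W$ gives $\sum_zc_zD_z(f)\le NH\ell^9/n\le g/\ell^7$. The singletons give $D_z(f)\le N\ell^9\beta_z/R\le\tau_z/\ell^{11}$. Now apply (8). ∎

**Lemma 4.5 (Total Variance).** For $p\in\{d,\hat d\}$ and all $f:\mathcal L\to[-B,B]$,

$$\sum_zp_z\mathrm{Var}_zf\le4\sum_zp_zf(x)\big(f(x)-P_zf\big)+2B\mathcal E/\ell^4.$$

*Proof.* Apply (1), or its empirical version, to $f^2$. This gives

$$\sum_zp_z\mathrm{Var}_zf\le\sum_zp_z\big(f(x)^2-(P_zf)^2\big)+\sum_zp_z|\xi_z(f^2)|.$$

In the first sum use $u^2-v^2\le2u(u-v)$. For the second, $u\mapsto u^2/B$ is $2$-Lipschitz on $[-B,B]$, so $|\xi_z(f^2)|\le4\theta B\,\mathrm{Var}_zf+BD_z(f^2/B)$. Apply Lemma 4.4 and rearrange, using $4\theta B\le1/2$. ∎

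**Lemma 4.6 (Local Noise).** Let $\zeta_z=|\xi_z(r+V)|+\ell^2|\hat t_z-t_z|$. Then $\sum_zq_z\zeta_z^2/\tau_z\le\mathcal E/\ell^4$.

*Proof.* Write $V=V^\circ+f$, where $0\le f\le B$. Neither $V^\circ$ nor $f$ depends on the lists, so Bernstein's inequality applies to both. Using $\ell/n_z\le1/H$ and $n_z\tau_z\ge RH$, it gives

$$\xi_z(r+V^\circ)^2\lesssim\frac{\ell(\sigma_z^2+1/H)}{n_z}\le\frac{\ell\tau_z}{\alpha n_z},\qquad\frac{\xi_z(f)^2}{\tau_z}\lesssim\frac{\ell\,\mathrm{Var}_zf}{RH}+\frac{\ell^6\tau_z}{R^2}.$$

Together with Lemma 4.3, this yields

$$\frac{\zeta_z^2}{\tau_z}\lesssim\frac\ell{\alpha n_z}+\frac{\ell\,\mathrm{Var}_zf}{RH}+\frac{\ell^6\tau_z}R. \tag{9}$$

The first term is at most $\tau_z/\ell^{19}$ by (2). So by (8) and Lemma 3.3,

$$\sum_zq_z\frac\ell{\alpha n_z}\le\frac{3\ell|W|}{\alpha n}+\frac{3\mathcal E}{\ell^{19}}\lesssim\frac{\mathcal E}{\ell^{13}}.$$

For the second term, $V^\circ(x)\ge r_z+P_zV^\circ$ implies $f(x)-P_zf\le\Delta_z\le\ell^2\tau_z+s_z$. Also $\sum_z(d_z+\hat d_z)s_z\le\Gamma$. Lemma 4.5 and (8) therefore give

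$$\sum_zq_z\mathrm{Var}_zf\lesssim B\ell^2(\alpha+\mathcal E).$$

The last two terms of (9) thus contribute at most a constant times $\ell^6(\alpha+\mathcal E)/R$. By (2), this is $O(\mathcal E/\ell^{10})$. ∎

### 4.3 Stability of the Regularized Program

Let $w=\hat V-V$, so that $|w|\le B$. By the definitions,

$$w(x)-\hat P_zw=\hat\Delta_z-\Delta_z+\xi_z(r+V). \tag{10}$$

The next lemma shows that propagation between steps costs only one factor of $H$, which the choice of $\theta$ cancels.

**Lemma 4.7 (Propagation).** We have $\sum_zd_z\mathrm{Var}_zw\lesssim H\ell^4\mathcal E$.

*Proof.* Let $\eta_z=w(x)-P_zw$ and $K=\sum_zd_z|w(x)||\eta_z|$. Let $m_h$ be the sum of $d(x)w(x)^2$ over the nodes at step $h$, with $m_{H+1}=0$. Summing over the pairs at step $h$, we have

$$m_h-m_{h+1}=\sum d_z\big(w(x)^2-P_z(w^2)\big)\le\sum d_z\big(2w(x)\eta_z-\mathrm{Var}_zw\big).$$

Telescoping gives

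$$\sum_zd_z\mathrm{Var}_zw\le2K,\qquad\sum_hm_h\le2HK. \tag{11}$$

For $z\in W$ we have $s_z=0$. By (5) and (10), $|\eta_z|\le\eta'_z+\eta''_z$, where

$$\eta_z'=\zeta_z+\ell^2|\hat b(x)-b(x)|+\tau_z\left|\log\frac{\hat d_z+\gamma}{d_z+\gamma}\right|,\qquad\eta''_z=\hat s_z+|\xi_z(w)|.$$

We bound the three parts of $\eta'$ in mean square.

- Lemma 4.6 and $\tau_z\le2$ give $\sum_zd_z\zeta_z^2\le\mathcal E$.
- By (6), $d(x)\le\lambda/b(x)\le\lambda/(b(x)\hat b(x))$. Hence $\sum_xd(x)(\hat b(x)-b(x))^2\le\Gamma$.
- For $u,v\in[\gamma,1+\gamma]$ we have $|\log(u/v)|\le2\ell|u-v|/\max(u,v)$. Indeed, the logarithm is at most $2|u-v|/\max(u,v)$ when $u$ and $v$ are within a factor $2$, and is always at most $\ell$. So $d_z$ times the squared logarithm in $\eta'_z$ is at most $16\ell^2\chi_z$.

It follows that $\sum_zd_z(\eta'_z)^2\lesssim\ell^4\mathcal E$. By Lemma 4.4 and (11), $\sum_zd_z\eta_z''\le2\mathcal E+2\theta K$. Cauchy–Schwarz and (11) now give

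$$K\lesssim\sqrt{HK\ell^4\mathcal E}+B\mathcal E+\theta BK.$$

Since $\theta B=4/\ell^4$, we conclude that $K\lesssim H\ell^4\mathcal E$. The lemma follows from (11). ∎

**Lemma 4.8 (Stability).** We have $\Gamma\lesssim\mathcal E/\ell^2$. In particular, $\mathcal E\le2(\Upsilon+g)$.

*Proof.* Subtracting the true and empirical versions of (1) for $w$ gives $\sum_z(\hat d_z-d_z)(w(x)-\hat P_zw)=\sum_zd_z\xi_z(w)$. By (10),

$$\sum_z(d_z-\hat d_z)(\hat\Delta_z-\Delta_z)=\sum_z(\hat d_z-d_z)\xi_z(r+V)-\sum_zd_z\xi_z(w). \tag{12}$$

Between $d_z$ and $\hat d_z$ we have $\psi_z''\le-1/q_z$. So (5) and its empirical version imply

$$\Delta_z(\hat d_z-d_z)\ge\tau_z\big(\psi_z(\hat d_z)-\psi_z(d_z)\big)+\tau_z\chi_z/2+s_z\hat d_z,$$

$$\hat\Delta_z(d_z-\hat d_z)\ge\hat\tau_z\big(\psi_z(d_z)-\psi_z(\hat d_z)\big)+\hat s_zd_z.$$

Add these and sum over $z$. The terms involving $\psi$ combine to $\sum_z(\hat\tau_z-\tau_z)(\psi_z(d_z)-\psi_z(\hat d_z))$. The part coming from $\hat t-t$ is at least $-\ell^2\sum_z|\hat t_z-t_z||\hat d_z-d_z|$. By the definition of $b$, the part coming from $\hat b-b$ equals

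$$\sum_x\big(\hat b(x)-b(x)\big)\Big(\frac\lambda{b(x)}-\frac\lambda{\hat b(x)}\Big),$$

which is the last term of $\Gamma$. Comparing with (12), we obtain

$$\Gamma/2\le\sum_z|\hat d_z-d_z|\zeta_z+\sum_zd_z|\xi_z(w)|.$$

By Cauchy–Schwarz and Lemma 4.6, the first sum is at most $\sqrt{\Gamma\mathcal E/\ell^4}\le\mathcal E/\ell^2$. By Lemmas 4.4 and 4.7, the second is at most $\theta\sum_zd_z\mathrm{Var}_zw+\mathcal E/\ell^4\lesssim\mathcal E/\ell^2$. ∎

### 4.4 Covering the Target

The vector $\hat d$ is an occupancy measure of the empirical MDP. We must still show that playing $\hat\pi$ in the true MDP collects the missing samples.

**Lemma 4.9 (Contraction).** After $\hat\pi$ is played for $24n$ episodes, the new uncovered weight is at most $(\Upsilon+g)/4$.

*Proof.* Let $\tilde d\in\mathcal D$ be the true occupancy measure of $\hat\pi$. Put $\mathcal K=\{z:d_z>12\tilde d_z\}$ and $m(p)=\sum_{z\in\mathcal K}\tau_zp_z$. Let $J$ be the true value function of $\hat\pi$ for the rewards $\tau_z\mathbf 1[z\in\mathcal K]$. Then $0\le J\le2H\le B$ and $J(x_1)=m(\tilde d)$. At each node, the Bellman equation for $\hat\pi$ gives

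$$\sum_a\hat d_{x,a}\big(J(x)-P_{x,a}J\big)=\sum_a\hat d_{x,a}\tau_{x,a}\mathbf 1[(x,a)\in\mathcal K].$$

By Lemma 4.5, this implies $\sum_z\hat d_z\mathrm{Var}_zJ\le4B\,m(\hat d)+2B\mathcal E/\ell^4$. Summing the display over nodes, and using the empirical version of (1) and Lemma 4.4, we get

$$m(\hat d)=J(x_1)+\sum_z\hat d_z\xi_z(J)\le m(\tilde d)+4\theta B\,m(\hat d)+2\mathcal E/\ell^4.$$

Thus $m(\hat d)\le2m(\tilde d)+4\mathcal E/\ell^4$. By (7) and Lemma 4.8,

$$m(d)\le3m(\hat d)+O(\mathcal E/\ell^2)\le6m(\tilde d)+O(\mathcal E/\ell^2).$$

The definition of $\mathcal K$ gives $6m(\tilde d)\le m(d)/2$. Hence $m(d)\lesssim\mathcal E/\ell^2$, and so $m(d)\le(\Upsilon+g)/4$.

By the Chernoff bound, w.h.p. the new episodes visit every pair $z$ at least $12n\tilde d_z-\ell$ times. Each pair already had at least $\ell$ samples. So every $z\notin\mathcal K$ now has $n_z\ge nd_z$, and the new uncovered weight is at most $m(d)$. ∎

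*Proof of Theorem 4.2.* Initially $\Upsilon\le4\alpha$ by (6). After $\ell$ rounds, Lemma 4.9 gives $\Upsilon\le4\alpha\cdot4^{-\ell}+g/3\le g$. Lemma 4.8 then gives $\Gamma\lesssim g/\ell^2$ for the returned vector.

Considering the cases $d_z+\hat d_z\ge\gamma$ and $d_z+\hat d_z<\gamma$ shows that $(\sqrt{\hat d_z}-\sqrt{d_z})^2\le2\chi_z+\gamma$. The sum in the theorem is therefore at most $2\Gamma+2NA\gamma\le g$. ∎

## 5 Replicable Exploration

We return to the full MDP and construct the input to Refine. Let $T=\lceil NAH\ell^3/\alpha\rceil$.

**Lemma 5.1 (Replicable Profile).** There is an algorithm that uses $2\ell^3RT$ episodes and outputs a set $\mathcal L$, estimates $\hat\beta$, and a dataset drawn independently of $\mathcal L$, with the following guarantees.

1. With probability at least $1-\rho/5$, $\mathcal L$ equals a set $\mathcal L^\star$ determined by $\mathcal M$ and the shared string.
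2. For certain weights $\beta$ determined by $\mathcal M$, w.h.p. $(\mathcal L,\beta)$ is a profile and the dataset and $\hat\beta$ are nice.

### 5.1 Non-replicable Exploration

Divide the visits to each pair into consecutive *stages*, of lengths $m_1=H$ and $m_{j+1}=\lfloor(1+1/H)m_j\rfloor$. Let $M_j=m_1+\dots+m_j$, and let $\phi(u)=u+u^2$ on $[0,1]$.

> **Algorithm 2: Explore**
>
> 1. Set $Q_z=2$ for every pair, and write $Y(x)=\max_aQ_{x,a}$.
> 2. For $T$ episodes, play greedily with respect to $Q$. At each visit to a pair, record the value $Y(y)$ of the next node.
> 3. After any episode in which a pair $z$ completes its stage $j$, set
> $$Q_z\leftarrow\min\{Q_z,\ \bar Y+9\ell/m_j+3H/M_j\},$$
> where $\bar Y$ is the average value recorded in that stage.
> 4. Return $U=\phi^{-1}(Y)$ and the number $k_z$ of visits to each pair.

No square-root bonus is needed, because the convexity of $\phi$ absorbs the variance.

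**Lemma 5.2 (Exploration Potential).** We always have $U(x_1)\le\alpha$. W.h.p., the following event $\mathcal G$ holds: every pair $z$ with $U(x)<1$ has $k_z>H$ and

$$U(x)\ge P_zU+H/k_z.$$

*Proof.* Let $\Sigma_h$ be the sum, over episodes, of the current value of $Y$ at the node visited at step $h$. Thus $\Sigma_{H+1}=0$. The first-stage visits of a pair contribute at most $2H$. Its visits in stage $j+1$ contribute at most $1+1/H$ times the sum recorded in stage $j$, plus $18\ell+6Hm_j/M_j$.

Since $m_{j+1}\ge(1+\frac1{2H})m_j$, each pair has $O(H\ell)$ stages. Also $\sum_jm_j/M_j\le1+\log T\le\ell$. Therefore

$$\Sigma_h\le(1+1/H)\Sigma_{h+1}+O(SAH\ell^2).$$

As $Y$ never increases, $TU(x_1)\le\Sigma_1\lesssim NAH\ell^2$. This proves the first claim.

Consider a completed stage $j$ of a pair $z$. Let $U_i=\phi^{-1}(Y)$ at its $i$-th visit, so that $U_i\ge U$. Since $\phi$ is $3$-Lipschitz, $\mathrm{Var}_z\phi(U_i)\le9\,\mathrm{Var}_zU_i$. Lemma 2.1 with $\eta=1/9$ gives, w.h.p. for all pairs and stages,

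$$m_j\bar Y+9\ell\ge\sum_i\big(P_z\phi(U_i)-\mathrm{Var}_zU_i\big)=\sum_i\phi(P_zU_i)\ge m_j\phi(P_zU).$$

If $U(x)<1$, then $Q_z<2$, so $Q_z$ was set by some stage. Hence $\phi(U(x))\ge Q_z\ge\phi(P_zU)+3H/k_z$. The Lipschitz bound gives $U(x)\ge P_zU+H/k_z$, which also forces $k_z>H$. ∎

### 5.2 Proof of Lemma 5.1: Averaging the Explorer

For one run of Explore, let $\kappa_z=\min\{1,H/k_z\}$, with $\kappa_z=1$ if $k_z=0$. Define

$$p_x=\Pr[U(x)=1],\qquad\beta_z=\frac1{6\ell}\exp\big(\mathbb E\log\kappa_z\big).$$

The algorithm has three steps.

1. Run Explore $\ell^3R$ times. Form $\hat p_x$ and $\hat\beta_z$ by replacing the expectations above with averages.
2. Draw $\mathcal L$ by correlated sampling from the product distribution that omits each node $x$ with probability $\sin^2\hat\varphi_x$. Here $\hat\varphi_x$ is $\frac\pi2(10\ell\hat p_x-1)$ clipped to $[0,\pi/2]$.
3. Run Explore $\ell^3R$ more times, and use the outcomes of these runs as the dataset.

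**Estimation and replicability.** By Hoeffding's inequality, w.h.p.

$$|\hat p_x-p_x|\le\frac1{\ell\sqrt R},\qquad|\log\hat\beta_z-\log\beta_z|\le\frac1{\sqrt R}$$

for all $x$ and $z$. The second bound is enough for Definition 4.1.

Define $\mathcal L^\star$ as in Step 2 with $p$ in place of $\hat p$. Two Bernoulli laws with means $\sin^2\varphi$ and $\sin^2\varphi'$ have $d_{\mathrm H}\le|\varphi-\varphi'|$. The two product distributions are thus at distance $O(\sqrt{N/R})=O(\rho/\ell^{10})$, and Lemma 2.2 proves Item 1.

The bound on $\hat p$ also implies that $p_x\le1/(4\ell)$ for $x\in\mathcal L$, and $p_x>1/(20\ell)$ for $x\notin\mathcal L$. Since $p_{x_1}=0$, we have $x_1\in\mathcal L$. Fix any set $\mathcal L$ with these properties.

**Two events of noticeable probability.** The variable $\log\kappa_z-\mathbb E\log\kappa_z$ has mean zero and absolute value at most $\ell-1$. It is therefore at least $-1$ with probability at least $1/\ell$, and likewise at most $1$ with probability at least $1/\ell$. For $x\in\mathcal L$, it follows that each of the events

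$$\mathcal G\cap\{U(x)<1,\ H/k_z\ge2\ell\beta_z\},\qquad\mathcal G\cap\{U(x)<1,\ H/k_z\le17\ell\beta_z\} \tag{13}$$

has probability at least $1/\ell-1/(4\ell)-\Pr[\mathcal G^c]\ge1/(2\ell)$.

**The profile.** Let $\bar U=\mathbb E[U\mathbf 1_{\mathcal G}]$. This function takes values in $[0,1]$, and $\bar U(x_1)\le\alpha$. On $\mathcal G$, every pair satisfies $U(x)\ge P_zU$, trivially so if $U(x)=1$. Lemma 5.2 and the first event in (13) therefore give

$$\bar U(x)\ge P_z\bar U+\beta_z\qquad\text{for }x\in\mathcal L.$$

Telescoping until the episode ends or leaves $\mathcal L$ proves Item 2 of Definition 3.1.

Outside $\mathcal L$ we have $\bar U(x)\ge p_x-\Pr[\mathcal G^c]\ge1/(21\ell)$. The same telescoping shows that any policy leaves $\mathcal L$ with probability at most $21\ell\alpha$. As returns are at most $1$, Item 1 of Definition 3.1 follows.

**The dataset.** By the Chernoff bound, w.h.p. the second event in (13) occurs in at least $\ell^2R/4$ of the runs of Step 3. Each such run visits $z$ at least $H/(17\ell\beta_z)$ times. Hence $n_z\ge RH/\beta_z$. ∎

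## 6 Proof of Theorem 1.2: Replicable Learning in the Episodic Setting

Each step below uses a separate part of the shared string. If a step is undefined because an earlier one failed, we output the default policy.

> **Algorithm 3: The policy estimator**
>
> 1. Obtain $\mathcal L$, $\hat\beta$ and a dataset from Lemma 5.1.
> 2. Draw the variables $\omega_z$ and run Refine to obtain $\hat d$.
> 3. Draw a list $(\pi_1,\dots,\pi_\ell)$ from $\nu(\hat d)^{\otimes\ell}$ by correlated sampling.
> 4. Play each $\pi_i$ for $\lceil\ell^7/(\rho\alpha)^2\rceil$ episodes, and let $\hat v_i$ be its average return.
> 5. Draw independent $u_i$ uniform in $[0,\alpha]$. Output the $\pi_i$ that maximizes $\hat v_i+u_i$.

**Correctness.** By Lemma 5.1, Theorem 4.2 and Lemma 3.4, w.h.p. $d_{\mathrm H}(\nu(\hat d),\nu(d))\le2\rho/\ell$. Given this, each $\pi_i$ independently has value at least $\mathrm{OPT}-20\ell^2\alpha$ with probability at least $1/2$. So w.h.p. one of them does.

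By Hoeffding's inequality, w.h.p. every $\hat v_i$ is within $\rho\alpha/\ell^3$ of the true value $v_i$. The output then has value at least $\mathrm{OPT}-(20\ell^2+2)\alpha\ge\mathrm{OPT}-\varepsilon/H$. The total failure probability is at most $\delta$.

**Replicability.** Define an *ideal output* by carrying out Steps 3 and 5 with the exact maximizer $d$ for $(\mathcal L^\star,\beta,\omega)$ and the exact values $v_i$. It depends only on $\mathcal M$ and the shared string. A run can differ from it in four ways.

- The set $\mathcal L$ differs from $\mathcal L^\star$. This has probability at most $\rho/5$.
- A high-probability event fails. This has probability at most $\rho/10$.
- The lists differ. The two product distributions have $d_{\mathrm H}\le2\rho/\sqrt\ell$, so this has probability at most $4\rho/\sqrt\ell$.
- The selected indices differ. Then two of the numbers $v_i+u_i$ lie within $2\rho\alpha/\ell^3$ of each other, which has probability at most $\binom\ell2\cdot4\rho/\ell^3\le2\rho/\ell$.

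These sum to at most $\rho/2$. So two runs both return the ideal output with probability at least $1-\rho$.

**Sample complexity.** Up to powers of $\ell$, the number of episodes is

$$RT+n=\tilde O\left(\frac{NA}{\alpha^2}+\frac{N^2AH}{\rho^2\alpha}+\frac{N^2}{\rho^2\alpha^2}\right).$$

Substituting $N=SH$ and $\alpha=\varepsilon/(H\ell^3)$ gives the stated bound. ∎

## 7 Lower Bounds for Replicable Reinforcement Learning

We now prove Theorem 1.3. Rewards are again in $[0,1]$. We use Borell's theorem in its form for bounded functions.

**Theorem 7.1 (Borell [Bor85]; see also [MOO10]).** Let $X,X'$ be standard Gaussian vectors whose coordinate pairs are independent, each pair jointly Gaussian with correlation $\varrho\in[0,1]$. Let $(Z,Z')$ be one such pair. If $f$ is measurable with values in $[0,1]$ and $\mathbb Ef(X)=\Pr[Z>t]$, then

$$\mathbb E[f(X)f(X')]\le\Pr[Z>t,\ Z'>t].$$

**The hard MDPs.** Following [DMKV21], we use a waiting state to spread decisions over many steps. There is also an absorbing good state, an absorbing bad state, and $S-3$ decision states. Let $m=\lfloor H/3\rfloor$.

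Episodes start in the waiting state. At step $h\le m$, under any action, it moves to a uniformly random decision state with probability $1/(m-h+1)$, and otherwise stays. Each episode thus visits exactly one of $k=(S-3)m=\Theta(SH)$ decision nodes, chosen uniformly.

At decision node $i$, action $a$ leads to the good state with probability $1/2+\mu_{i,a}$, and otherwise to the bad state. The good state pays $1$ at each step $h\ge m+2$, and all other rewards are zero. There are at least $H/3$ paying steps, so every $\varepsilon$-optimal policy satisfies

$$\frac1k\sum_i\Big(\max_a\mu_{i,a}-\mu_{i,\pi(i)}\Big)\le u:=\frac{3\varepsilon}H. \tag{14}$$

Suppose the estimator uses $M$ episodes.

**The first term.** At each node, choose one action uniformly at random and give it bias $\mu=8u\le1/4$. Give all other actions bias $0$.

Fix a node and the choices at all other nodes. Consider the KL divergence from the transcript law with no biased action at this node to the law with action $a$ biased. Averaged over $a$, it is at most $4\mu^2M/(kA)$. By Pinsker's and Jensen's inequalities, the output selects the biased action with probability at most $1/A+\sqrt{2\mu^2M/(kA)}$.

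If $M\le kA/(32\mu^2)$, this is at most $3/4$. The fraction of nodes with a wrong action then has mean at least $1/4$, so it exceeds $1/8$ with probability at least $1/7>0.1$. In that case (14) fails. Hence $M\gtrsim kA/u^2\gtrsim SAH^3/\varepsilon^2$.

**The second term.** Put $\sigma=100u\le1$ and draw $\vartheta\sim\mathcal N(0,\sigma^2I_k)$. With $\Phi$ the standard normal distribution function, set $\mu_{i,1}=\Phi(\vartheta_i)-1/2$ and $\mu_{i,a}=0$ for $a\ne1$. Encode a policy by $v\in\{\pm1\}^k$, where $v_i=1$ exactly when it plays action $1$ at node $i$. Call $v$ *accurate* if (14) holds.

*A fixed output is rarely accurate.* Fix $v$. The events $v_i\vartheta_i\le-\sigma$ are independent, and each has probability above $0.15$. Each one that occurs adds at least $\Phi(\sigma)-1/2\ge\sigma/3$ to the sum in (14). So (14) fails if at least $k/10$ of them occur. By Hoeffding's inequality, $v$ is accurate with probability at most $e^{-k/200}$.

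*Reduction to Gaussian data.* Let $L=\lceil2M/k+C\log(k/\rho)\rceil$ for a large absolute constant $C$, and take $L$ samples from $\mathcal N(\vartheta_i,1)$ for each $i$. Their signs simulate the transitions of action $1$. By the Chernoff bound, the samples run out with probability at most $\rho$, in which case we output arbitrarily.

The simulation is accurate with probability at least $0.8$, and two runs disagree with probability at most $3\rho$. By Markov's inequality, we can fix the shared string so that, on average over $\vartheta$, it is accurate with probability at least $1/2$ and two runs disagree with probability at most $6\rho$.

Let $X,X'$ be the vectors of sample means in the two runs, scaled to be standard Gaussian. They have correlation $1-\eta$, where $\eta=1/(1+L\sigma^2)$. Since the sample mean is sufficient, $f_v(X)=\Pr[\text{output }v\mid X,\vartheta]$ does not depend on $\vartheta$. Therefore

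$$6\rho\ge\sum_v\mathbb E\big[f_v(X)(1-f_v(X'))\big]. \tag{15}$$

*Light outputs are unstable.* Call $v$ *light* if $0<\mathbb Ef_v\le e^{-k/400}$. At most $e^{k/400}$ outputs have larger probability. The probability that any of those is accurate is at most $e^{-k/400}\le1/4$. So the light outputs have total probability at least $1/4$.

For a light $v$, the threshold in Theorem 7.1 satisfies $t\gtrsim\sqrt k$. Write $Z'=(1-\eta)Z+\sqrt{2\eta-\eta^2}\,Z''$, with $Z''$ an independent standard Gaussian. If $t<Z\le t+\sqrt\eta$ and $Z''\le-1$, then $Z'\le t$. Since $\Pr[Z>t+\sqrt\eta]\le e^{-t\sqrt\eta}\Pr[Z>t]$, Theorem 7.1 gives

$$\mathbb E\big[f_v(X)(1-f_v(X'))\big]\ge\Pr[Z>t,\ Z'\le t]\ge0.15\big(1-e^{-t\sqrt\eta}\big)\,\mathbb Ef_v.$$

Summing over light $v$ in (15) yields $\rho\gtrsim\min\{1,\sqrt{k\eta}\}$. For small enough $c$, this forces $L\gtrsim k/(\rho^2\sigma^2)$, which dominates the logarithmic term in $L$. We conclude that

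$$M\gtrsim\frac{k^2}{\rho^2\sigma^2}\gtrsim\frac{S^2H^4}{\rho^2\varepsilon^2}.\qquad∎$$
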